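# The complexity of nonlinear equality constraints with a uniformly nonsingular Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global convergence theory for Newton and recursive quadratic programming methods often assumes that the constraint gradients are independent everywhere. We determine the complexity of satisfying such constraints when there are as many equations as variables. The functions are given by Boolean circuits, and the bounds on the Jacobian, its inverse and its Lipschitz constant may be exponential in the input length. The problem of finding an approximate solution, or evidence that the bounds fail, is proved to be complete for the class UEOPL, even for two variables. It is also proved, without any complexity assumption, that in two variables the number of function and Jacobian evaluations cannot be polynomial in the logarithm of these bounds.

*Key words:* Nonlinear equations, equality constraints, Newton's method, global convergence, computational complexity, unique end of potential line.

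## 1. Introduction

We study the constraints of the calculation

$$\text{minimize } f(x)\quad\text{subject to}\quad c(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ have continuous second derivatives.

Powell and Yuan [16] prove global convergence of a recursive quadratic programming algorithm, one of their conditions being that the Jacobian of $c$ has full rank everywhere. Their two serious numerical failures have $m=n$ and are due to singular Jacobians. One would like to know how hard the problem is when singularity is excluded. We answer this question for $m=n$.

Let $K$ bound the initial residual, the Jacobian, its inverse and its Lipschitz constant. Then damped Newton methods reach the region of quadratic convergence in $O(K^4)$ iterations (see Nesterov [13] and Polyak and Tremba [15]). This bound is exponential in the number of digits of $K$. When $n=1$, bisection needs only $O(\log K)$ evaluations. One might therefore hope that a better line search function, or an entirely different method, would be polynomial in $\log K$, at least for small $n$.

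Known lower bounds do not settle this matter. Those of Carmon et al. [4] for stationary points, and of Yudin and Gasnikov [17] for Gauss–Newton methods, use a number of variables that grows with the bound. In fixed dimension, hardness is known for Brouwer fixed points [8] and for local optimization [9, 11]. In particular, Fearnley et al. [5] show that the problem solved by gradient descent on a square is complete for $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$. These constructions embed a long path in a vector field that takes the same value at many points, whereas a map with a uniformly nonsingular Jacobian is a bijection of $\mathbb R^n$. Ko [12] relates the inversion of one-to-one functions on a square to one-way functions, but he does not require a diffeomorphism of the whole plane.

We prove that, when the functions are given by circuits and $\log K$ is polynomial in the input length, the problem is complete for UEOPL. This subclass of CLS is due to Fearnley, Gordon, Mehta and Savani [6]. It describes searches along a unique line on which progress can be measured, and it contains the P-matrix linear complementarity problem. The complete problems in [6] are combinatorial, and we know of no earlier one from continuous mathematics.

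The main step is to construct a diffeomorphism of the plane that is easy to evaluate, and whose zero reveals the end of an arbitrary verifiable line. It is a composition of exponentially many simple diffeomorphisms, so it is certainly invertible. The factors are arranged so that, near each point, it agrees with a composition of polynomially many of them, which can be identified quickly.

The problems are defined in Section 2. Membership of UEOPL is proved in Section 3, and the diffeomorphism is constructed in Section 4. Section 5 gives the completeness theorem and its consequences, and the scope of the results is discussed in Section 6.

## 2. The computational problems

We let $m=n$, we write $J(x)$ for the Jacobian of $c$, and all norms are Euclidean unless stated otherwise.

**Condition 2.1.** The function $c$ is twice continuously differentiable, and, for all $x,y\in\mathbb R^n$,

$$\|c(0)\|\le K,\quad \|J(x)\|\le K,\quad \|J(x)^{-1}\|\le K,\quad \|J(x)-J(y)\|\le K\|x-y\|. \tag{2.1}$$

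Hadamard's theorem [14, Theorem 5.3.10] states that a continuously differentiable map of $\mathbb R^n$ whose inverse Jacobian is uniformly bounded is a homeomorphism onto $\mathbb R^n$. Thus $c$ has exactly one zero, and the mean value theorem for $c^{-1}$ gives

$$\|x-y\|\le K\|c(x)-c(y)\|. \tag{2.2}$$

An instance of the problem REGULAR EQUATIONS includes integers $n$ and $p$, written in unary, such that $K=2^p\ge\max[n+1,16]$. We put

$$\varepsilon=K^{-10},\qquad \delta=K^{-20},\qquad \mathcal G=\{x\in\delta\mathbb Z^n:\|x\|_\infty\le K^3\}. \tag{2.3}$$

The instance also includes Boolean circuits that return a rational vector $\hat c(x)$ and a rational matrix $\hat J(x)$ for each $x\in\mathcal G$, with $\|\hat c(0)\|\le2K$. We call the instance *regular* if $\|\hat c-c\|\le\delta$ and $\|\hat J-J\|\le\delta$ on $\mathcal G$ for some $c$ that satisfies Condition 2.1.

Regularity cannot be checked directly. As is usual [5, 6], we therefore accept evidence against it as an answer. In a regular instance every pair $x,y\in\mathcal G$ passes the tests

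$$\text{the singular values of }\hat J(x)\text{ are in }[1/(2K),\,2K], \tag{2.4}$$

$$\|\hat c(y)-\hat c(x)-\hat J(x)(y-x)\|\le K\|y-x\|^2+3\delta, \tag{2.5}$$

$$\|x-y\|\le K(\|\hat c(x)-\hat c(y)\|+2\delta). \tag{2.6}$$

Here (2.5) follows from Taylor's theorem and $s\le1+s^2/4$, and (2.6) follows from (2.2). The task is to find either a *solution*, which is a point $x\in\mathcal G$ with $\|\hat c(x)\|\le\varepsilon$, or a pair that fails a test. In a regular instance, Newton's method for $c$ converges quadratically from any solution, so higher accuracy costs little.

The class UEOPL consists of the search problems that reduce in polynomial time to the following problem, UNIQUE EOPL [6]. Circuits $S$ and $P$ map bit strings to strings of the same length, and a circuit $V$ gives each string a non-negative integer value. They satisfy $P(0)=0\ne S(0)$ and $V(0)=0$. One has to find any of the following.

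- (U1) A string $u$ with $P(S(u))\ne u$.
- (V1) A string $u\ne S(u)$ with $P(S(u))=u$ and $V(S(u))\le V(u)$.
- (V2) A string $u\ne0$ with $S(P(u))\ne u$.
- (V3) Distinct strings $u\ne S(u)$ and $w\ne S(w)$ such that $V(u)=V(w)$ or $V(u)<V(w)<V(S(u))$.

A string of type (U1) is called an *end*, and the other answers are called *violations*.

It is convenient to use another description of a line, which is the sink-of-verifiable-line problem of [1, 3] with violations added. An instance of LINE has times $t=0,1,\ldots,N$ and labels $v=0,1,\ldots,M-1$, where $N=2^d$ and $d\ge1$. It provides a circuit for a predicate $W(t,v)$, a circuit for a label $\operatorname{next}(t,v)$, and a label $v_0$ such that $W(0,v_0)$ is true. One has to find any of the following.

- (a) A label $v$ such that $W(N,v)$ is true.
- (b) A pair $(t,v)$, $t<N$, such that $W(t,v)$ is true and $W(t+1,\operatorname{next}(t,v))$ is false.
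- (c) Two different labels for which $W$ is true at the same time.

The instance is *valid* if it has no answers of types (b) and (c). Then there is a sequence $v_0,\ldots,v_N$ such that $W(t,v)$ holds only for $v=v_t$, and $\operatorname{next}(t,v_t)=v_{t+1}$. By adding labels for which $W$ is always false, we assume throughout that

$$M\ge4^{d+2}. \tag{2.7}$$

**Lemma 2.2.** *UNIQUE EOPL reduces to LINE in polynomial time, and instances without violations become valid instances.*

**Proof.** Let the labels be the strings, let $v_0=0$, and let $N$ exceed every possible value of $V$. Define $W(t,u)$ to be true if $V(u)\le t$ and either $u$ is an end or $t<V(S(u))$. Let $\operatorname{next}(t,u)$ be $u$ if $W(t+1,u)$ is true, and $S(u)$ otherwise. If $W(0,0)$ is false, then $0$ is already an answer of type (V1).

An answer (a) is an end, and an answer (c) includes an end or is of type (V3). In an answer $(t,u)$ of type (b), $u$ is not an end, and $w=S(u)\ne u$ has $V(w)=t+1$. Since $W(t+1,w)$ is false, we have $P(S(w))=w$ and $V(S(w))\le V(w)$. Further, $S(w)\ne w$ because $P(w)=u$. Thus $w$ is of type (V1).

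Suppose that there are no violations, and call $u$ isolated if $S(u)=P(u)=u$. If $u\ne0$ is not isolated, then $w=P(u)$ satisfies $S(w)=u\ne w$ and $V(w)<V(u)$. By repeating this step we reach $0$. Hence the strings that are not isolated form one path from $0$ to an end, along which $V$ increases strictly. The predicate $W$ is false on isolated strings, and at each time it is true for exactly one string of this path. Therefore the instance is valid. □

## 3. Following a unique line

Newton continuation traces the solutions of $c(x)=b$ as $b$ moves from $c(0)$ to $0$. The exact path is unique, but each of its points has many approximations, and rounding does not select one of them when the point is near the boundary of a rounding cell. We remove this ambiguity by alternating Newton steps with roundings to $n+1$ shifted lattices. Randomly shifted rounding is used for a similar purpose in [10], but our procedure is deterministic.

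We define

$$T=K^{12},\qquad b_t=(1-t/T)\hat c(0),\qquad \rho_t(x)=\|\hat c(x)-b_t\|,\qquad 0\le t\le T, \tag{3.1}$$

so $\|b_{t+1}-b_t\|\le\varepsilon/2$. We also put $\Delta=K^{-13}$ and

$$\Lambda_i=\Delta\mathbb Z^n+(i\Delta/K)(1,\ldots,1)^{\mathrm T}\subset\delta\mathbb Z^n,\qquad i=0,1,\ldots,n. \tag{3.2}$$

The point $C_t(x)$ is calculated as follows.

*Step 0.* Set $x_0:=x$ and $i:=0$.

*Step 1.* Obtain $y_i$ by rounding each component of $x_i-\hat J(x_i)^{-1}(\hat c(x_i)-b_t)$ down to a multiple of $\delta$.

*Step 2.* Obtain $x_{i+1}$ by rounding $y_i$ down, componentwise, to the lattice $\Lambda_i$.

*Step 3.* If $i=n$, return $C_t(x):=x_{n+1}$. Otherwise set $i:=i+1$ and go to Step 1.

If a singular matrix occurs, or a point leaves $\mathcal G$, the calculation stops and returns $x$. We say that some of these calculations are *consistent* if every pair taken from the origin and the points of $\mathcal G$ that they visit passes the tests (2.4)–(2.6).

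**Lemma 3.1.** *Let $\rho_t(x)\le\varepsilon$ and $\rho_t(x')\le\varepsilon$, and let the calculations of $C_t(x)$ and $C_t(x')$ be consistent. Then*

$$C_t(x)=C_t(x')\qquad\text{and}\qquad\rho_t(C_t(x))\le\varepsilon/2. \tag{3.3}$$

**Proof.** Suppose that $\rho_t(x_i)\le\varepsilon$. Test (2.6), applied to $x_i$ and $0$, gives $\|x_i\|\le K(2K+1)$. By (2.4) the Newton step exists and has length at most $2K\varepsilon$. The two roundings make changes of at most $K\delta$ and $K\Delta$. Hence $y_i$ and $x_{i+1}$ are in $\mathcal G$, and $\|y_i-x_i\|\le3K\varepsilon$. Tests (2.4) and (2.5) now give

$$\rho_t(y_i)\le2K^2\delta+9K^3\varepsilon^2+3\delta\le10K^{-17}, \tag{3.4}$$

$$\rho_t(x_{i+1})\le10K^{-17}+2K^2\Delta+K^3\Delta^2+3\delta\le3K^{-11}\le\varepsilon/2. \tag{3.5}$$

By induction both calculations are completed, and the second part of (3.3) holds.

Let $Y$ be the set of all the points $y_i$ of both calculations. By (2.6) and (3.4), its diameter is at most $21K^{-16}<\Delta/K$. Thus the smallest closed interval that contains the $j$-th components of the points of $Y$ includes at most one multiple of $\Delta/K$. Rounding down to $\Lambda_i$ can give different $j$-th components only if this interval meets $\Delta\mathbb Z+i\Delta/K$. These sets are disjoint for $i=0,\ldots,n$, because $n<K$.

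Therefore each of the $n$ components excludes at most one of the $n+1$ values of $i$. For a remaining value, all of $Y$ is rounded to one point of $\Lambda_i$. The two calculations then have the same $x_{i+1}$, and they agree from that stage onwards. □

**Theorem 3.2.** *REGULAR EQUATIONS reduces to UNIQUE EOPL in polynomial time, and regular instances become instances without violations.*

**Proof.** Call $(t,x)$ a vertex if $0\le t\le T$, $x\in\mathcal G$, $\rho_t(x)\le\varepsilon/2$ and $C_t(x)=x$. On vertices we define

$$S(t,x)=(t+1,C_{t+1}(x)),\qquad P(t,x)=(t-1,C_{t-1}(x)), \tag{3.6}$$

except that $S$ is the identity if $t=T$, and $P$ is the identity if $t=0$. All other strings are fixed by $S$ and $P$. We let $V(t,x)=t$, and we encode pairs so that $(0,C_0(0))$ is the zero string. Circuits for these functions can be built in polynomial time.

Each deduction below depends on a bounded number of calculations of the functions $C_t$. If they are not consistent, then a pair that fails a test is found in polynomial time, which answers the given instance. We may therefore assume that they are consistent.

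If $\rho_t(x)\le\varepsilon$, then Lemma 3.1, applied to $x$ and $C_t(x)$, shows that $(t,C_t(x))$ is a vertex. Thus the zero string is a vertex, and $S$ and $P$ map vertices to vertices. The lemma also shows that two vertices with the same $t$ are equal. Hence a vertex $u=(t,x)$ satisfies $P(S(u))=u$ if $t<T$, and $S(P(u))=u$ if $t>0$. If $t=0$ it is the zero string.

These facts exclude (V1), (V2) and (V3). They also show that an end is a vertex $(T,x)$. Since $b_T=0$, this $x$ is a solution. In a regular instance all calculations are consistent, which proves the last assertion. □

## 4. A difficult system in two variables

In this section we are given a valid instance of LINE, with labels $v_0,\ldots,v_N$. We identify $\mathbb R^2$ with the complex plane, and the label $v$ is represented by the angle $\theta_v=2\pi v/M$. Differences of angles are taken in $(-\pi,\pi]$. We use the disc $D=\{z:|z|\le3\}$, the radii $R_\ell=32\cdot4^\ell$ for $\ell\ge-1$, and the cells

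$$Q_\ell(v)=\{re^{i\theta}:R_{\ell-1}+3\le r\le R_{\ell-1}+5,\ |\theta-\theta_v|\le1/M\},\qquad 0\le\ell\le d. \tag{4.1}$$

The *profile* through a list of points is defined as follows. Join the points by straight lines, continue with slope one after the last point, and extend the result as an odd function. Then convolve it with the symmetric hat function of unit integral that is supported on $[-1/(4M),1/(4M)]$. This gives a twice continuously differentiable piecewise cubic. The convolution preserves bounds on the slope, and it makes no change at distance $1/(4M)$ or more from the corners.

Let $g$ be the profile through $(0,0)$, $(1/(2M),16)$ and $(19,19)$. With $\zeta_v=12e^{i\theta_v}$, we define

$$G_v(\zeta_v+re^{i\theta})=\zeta_v+g(r)e^{i\theta}. \tag{4.2}$$

This map is the identity for $|z|\ge R_0$. Since $g(1/M)\ge16$, and $D$ is within distance 15 of $\zeta_v$, we have

$$G_v^{-1}(D)\subset\{z:|z-\zeta_v|<1/M\}\subset Q_0(v). \tag{4.3}$$

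For $1\le\ell\le d$ we write $R=R_{\ell-1}$, and we let $h^0$ and $h^1$ be the profiles through

$$\begin{aligned}h^0:&\quad(0,0),\ (1,1),\ (2,R),\ (2R,2R),\\ h^1:&\quad(0,0),\ (1,1),\ (2,\tfrac14R),\ (R+2,\tfrac14R+2),\ (R+6,\tfrac14R+6),\ (2R,2R).\end{aligned} \tag{4.4}$$

Fix a twice continuously differentiable piecewise polynomial $\chi:\mathbb R\to[0,1]$, with rational coefficients and knots, that is one on $[-1,1]$ and zero outside $[-2,2]$. Writing $\chi_v(\theta)=\chi(M(\theta-\theta_v))$, we define

$$H_{\ell,v}(re^{i\theta})=\big[(1-\chi_v(\theta))h^0(r)+\chi_v(\theta)h^1(r)\big]e^{i\theta},\qquad H^0_\ell(re^{i\theta})=h^0(r)e^{i\theta}. \tag{4.5}$$

Both maps are the identity for $|z|\le1/2$ and for $|z|\ge R_\ell$. They differ only in a thin sector about the angle $\theta_v$. The values (4.4) imply

$$|H_{\ell,v}(y)|\ge R_{\ell-2}\quad\text{and}\quad|H_\ell^0(y)|\ge R_{\ell-1}\qquad\text{if }|y|\ge5/2. \tag{4.6}$$

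Further, $h^1(r)=r-\frac34R$ on $[R+3,R+5]$, so

$$H_{\ell,v}(Q_\ell(v))=Q_{\ell-1}(v). \tag{4.7}$$

We call $G_v$, $H_{\ell,v}$ and $H_\ell^0$ *elementary maps*. In suitable polar coordinates each has the form $(r,\theta)\mapsto(h(r,\theta),\theta)$, where $h$ increases with $r$ from $0$ to $\infty$. In orthonormal polar frames its Jacobian is triangular, with diagonal elements $\partial h/\partial r$ and $h/r$.

By (2.7) we have $R_d\le2M$. Hence these diagonal elements and their reciprocals are $O(M)$, and all first and second derivatives of $h$ are bounded by a fixed power of $M$. Moreover, each map is affine for $r\le1/(4M)$ and is the identity for $|z|\ge R_d$. It follows that every elementary map $E$ is a $C^2$ diffeomorphism of the plane, and that

$$\|E'(z)\|,\quad\|E'(z)^{-1}\|,\quad\|E''(z)\|\ \le\ M^{\nu} \tag{4.8}$$

for an absolute constant $\nu$.

A dyadic interval of height $\ell$ is an interval $[a,b]\subset[0,N]$ in which $b-a=2^\ell$ and $2^\ell$ divides $a$. Its midpoint is denoted by $q$. We associate with it the diffeomorphism

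$$\Phi_{[a,b]}=\begin{cases}G_{v_b},&\ell=0,\\ \Phi_{[q,b]}\circ H_{\ell,v_b}\circ\Phi_{[a,q]},&\ell\ge1.\end{cases} \tag{4.9}$$

Our constraint function is

$$c=\Phi_{[0,N]}. \tag{4.10}$$

We also require the short compositions

$$\Psi_{0,v}=G_v,\qquad\Psi_{\ell,v}=\Psi_{\ell-1,v}\circ H_{\ell,v}. \tag{4.11}$$

The map $\Psi_{\ell,v}$ depends on only one label, and it is the identity for $|z|\ge R_\ell$.

The middle factor of (4.9) places the preimage of $D$ in a cell that depends on $v_b$ alone. Thus the intermediate label $v_q$ is forgotten. This is analogous to the erasure of checkpoints in Bennett's reversible computation [2].

**Lemma 4.1.** *If $[a,b]$ has height $\ell$, then*

(i) $\Phi_{[a,b]}(z)=z$ *for* $|z|\ge R_\ell$;

(ii) $\Phi_{[a,b]}(z)=\Psi_{\ell,v_b}(z)$ *for* $|z|\ge R_{\ell-1}$;

(iii) $\Phi_{[a,b]}^{-1}(D)\subset Q_\ell(v_b)$.

**Proof.** The case $\ell=0$ has been established, so we let $\ell\ge1$ and use induction. Statement (i) holds because all three factors in (4.9) fix $z$.

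By (4.6) and statement (ii) for $[q,b]$, we have

$$\Phi_{[q,b]}(H_{\ell,v_b}(y))=\Psi_{\ell,v_b}(y),\qquad|y|\ge5/2. \tag{4.12}$$

If $|z|\ge R_{\ell-1}$, then $\Phi_{[a,q]}(z)=z$, so (4.12) gives (ii).

By (4.7) and statement (iii) for $[q,b]$, the preimage of $D$ under $\Phi_{[q,b]}\circ H_{\ell,v_b}$ is contained in $Q_\ell(v_b)$. Every point of this cell has modulus greater than $R_{\ell-1}$, so it is fixed by the bijection $\Phi_{[a,q]}$. This proves (iii). □

The next lemma is the reason for the construction. It shows that, at every point, one of the two recursive factors in (4.9) can be replaced by a short composition.

**Lemma 4.2.** *If $[a,b]$ has height $\ell\ge1$, then*

$$\Phi_{[a,b]}=\Phi_{[q,b]}\circ H_{\ell,v_b}\circ\Psi_{\ell-1,v_q}\qquad\text{on }\{z:|z|>R_{\ell-2}\}, \tag{4.13}$$

$$\Phi_{[a,b]}=\Psi_{\ell,v_b}\circ\Phi_{[a,q]}\qquad\text{outside }Q_{\ell-1}(v_q). \tag{4.14}$$

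*These two open sets cover the plane.*

**Proof.** Equation (4.13) follows from Lemma 4.1(ii) for $[a,q]$. If $z\notin Q_{\ell-1}(v_q)$, then Lemma 4.1(iii) gives $|\Phi_{[a,q]}(z)|>3$, so (4.12) implies (4.14). Finally, the cell $Q_{\ell-1}(v_q)$ is closed, and its points have modulus at least $R_{\ell-2}+3$. □

**Lemma 4.3.** *There is an integer $p=O(d^2\log M)$, depending only on $d$ and $M$, such that all the maps $\Phi_{[a,b]}$, $\Psi_{\ell,v}$ and $H_{\ell,v}$ satisfy Condition 2.1 with $K=2^p$.*

**Proof.** By Lemma 4.2 and induction, near each point a map $\Phi_{[a,b]}$ of height $\ell$ is a composition of at most $k_\ell$ elementary maps, where $k_0=1$ and $k_\ell=k_{\ell-1}+\ell+1$. Thus every map in the statement is locally a composition of at most $k=(d+1)(d+2)/2$ of them.

By (4.8) and the chain rule, its Jacobian and inverse Jacobian are bounded by $M^{\nu k}$, and its second derivative by $kM^{2\nu k}$. It maps the disc $|z|\le R_d$ to itself, so its value at the origin has modulus at most $2M$. □

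We now show how to evaluate $c$ when only $v_0$ is known initially. To *probe* $z$ at time $t$ means the following. If $|z|<1/2$, the probe fails. Otherwise calculate $\arg z$ with error at most $1/(2M)$, take the label $v$ whose angle is nearest, and test $W(t,v)$. The probe succeeds if this predicate is true, and then $v_t=v$ is known.

Since $2.5<\pi$, the probe succeeds whenever $|z|\ge1/2$ and $|\arg z-\theta_{v_t}|\le2/M$. Consequently, if a probe of $y$ at time $b$ fails, then

$$H_{\ell,v_b}(y)=H^0_\ell(y),\qquad\text{and also}\quad\Psi_{\ell,v_b}(y)=H_\ell^0(y)\ \text{ if }|y|\ge5/2. \tag{4.15}$$

The second equation holds because, by (4.6), the point $H^0_\ell(y)$ is fixed by $\Psi_{\ell-1,v_b}$.

The following procedure calculates $\Phi_{[a,b]}(z)$ from $z$ and $v_a$.

*Step 0.* If $\ell=0$, set $v_b:=\operatorname{next}(a,v_a)$ and return $G_{v_b}(z)$.

*Step 1.* If $|z|>R_{\ell-2}$ and the probe of $z$ at time $q$ succeeds, go to Step 2. Otherwise go to Step 3.

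*Step 2.* Set $y:=\Psi_{\ell-1,v_q}(z)$ and probe $y$ at time $b$. Set $w:=H_{\ell,v_b}(y)$ if the probe succeeds, and $w:=H_\ell^0(y)$ if it fails. Calculate $\Phi_{[q,b]}(w)$ recursively from $v_q$, and return it.

*Step 3.* Calculate $y:=\Phi_{[a,q]}(z)$ recursively from $v_a$, and probe $y$ at time $b$. Return $\Psi_{\ell,v_b}(y)$ if the probe succeeds, and $H_\ell^0(y)$ if it fails.

**Lemma 4.4.** *In exact arithmetic this procedure calculates $c(z)$, and it identifies a composition of elementary maps that equals $c$ near $z$. It makes at most $2d$ calls of $W$ and one call of* next*, the latter on a pair for which $W$ is known to be true. For rational $z$, both $c(z)$ and $J(z)$ can be calculated to $s$ binary places by at most three runs of the procedure in finite precision, in time polynomial in $s$, the length of $z$ and the size of the LINE instance.*

**Proof.** Step 2 is correct by (4.13) and (4.15). If Step 3 is reached, then $z\notin Q_{\ell-1}(v_q)$, so $|y|>3$, and the step is correct by (4.14) and (4.15). A failed probe implies that $|y|<1/2$ or $|\arg y-\theta_{v_b}|>2/M$. Hence each formula that is used holds on a neighbourhood of its argument. There is one recursive call, and there are at most two probes, at each height, which gives the numbers of calls.

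In finite precision, let each map $\Psi$, $G$ or $H$ be calculated at its rational argument with error at most $\eta$. This takes polynomial time, by (4.8) and the explicit formulae. Each recursive call and each probe is applied to the point that has actually been calculated, so (4.15) holds at that point.

Let $e_\ell$ bound the error at height $\ell$. Step 3 remains correct if $e_{\ell-1}\le1/2$, because the calculated $y$ then satisfies $|y|\ge5/2$. Lemma 4.3 gives

$$e_0\le\eta,\qquad e_\ell\le Ke_{\ell-1}+2K^2\eta. \tag{4.16}$$

Thus all errors are at most $2(d+1)K^{d+2}\eta$, and it is sufficient to take $\log(1/\eta)=O(s+dp)$.

Finally, $J$ is $K$-Lipschitz, so forward differences with increment $2^{-s}/(4K)$ provide it to the required accuracy. They need two more values of $c$, all three values being calculated to $O(s+p)$ places. □

## 5. Completeness and some consequences

It remains to treat instances of LINE that are not valid. The procedure of Section 4 then need not define a continuous function. However, any answer to REGULAR EQUATIONS depends on very few calls of $W$ and next, and this is sufficient.

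**Theorem 5.1.** *REGULAR EQUATIONS is complete for UEOPL, and it remains so when $n$ is any fixed integer with $n\ge2$. The reduction from UNIQUE EOPL takes instances without violations to regular instances.*

**Proof.** By Theorem 3.2 and Lemma 2.2, it is sufficient to reduce LINE to REGULAR EQUATIONS so that valid instances become regular ones. We take $n=2$. For larger $n$ one appends the equations $x_j=0$, $j>2$, and increases $K$ if necessary.

Given any instance of LINE, we choose $K$ by Lemma 4.3. We let $\hat c$ and $\hat J$ be circuits for the calculations of Lemma 4.4, with a precision that gives errors of at most $\delta$ on valid instances. This precision depends only on $d$ and $M$. The running time is polynomial whatever values $W$ and next return. Further, $\|\hat c(0)\|\le2K$, because every elementary map preserves each disc about the origin of radius at least $R_d$. Valid instances become regular ones by Lemmas 4.3 and 4.4.

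Now suppose that we receive an answer, which consists of one or two points. We evaluate $\hat c$ and $\hat J$ at these points, and we record all calls of $W$ and next. We add to the record:

- the value $W(0,v_0)$;
- the value $W(t+1,\operatorname{next}(t,v))$ for each recorded call of next;
- a probe of $z$ at time $N$, if the answer is a solution $z$.

We claim that the record contains an answer to LINE.

Assume that it does not. Then at most one label has been confirmed by $W$ at each time, and the result of every recorded call of next has been confirmed. Let $v'_t$ be the confirmed label at time $t$ if there is one. Otherwise let $v'_t$ be a label that has not been tested at time $t$. Such a label exists, because the record has at most $12d+8<M$ tests.

The sequence $v_0',\ldots,v_N'$ defines a valid line that agrees with the whole record. We do not need small circuits for it. The procedure would make exactly the same calculations on this line. Therefore, at the points of the answer, $\hat c$ and $\hat J$ are within $\delta$ of the function $c'$ that (4.10) associates with this line, and of its Jacobian.

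Since $c'$ satisfies Condition 2.1, these points cannot fail a test. Hence the answer is a solution $z$, and $|c'(z)|\le\varepsilon+\delta<3$. Lemma 4.1(iii) gives $z\in Q_d(v_N')$, so the recorded probe at time $N$ has succeeded. This is an answer of type (a), which contradicts our assumption. □

Thus a polynomial time method for regular systems of two equations would give one for regular systems of any size. It would also solve every instance of UNIQUE EOPL that has no violations, and therefore, by [6], every P-matrix linear complementarity problem.

There is also cryptographic evidence that no such method exists. Bitansky, Paneth and Rosen [3] prove that, if subexponentially secure indistinguishability obfuscation and injective one-way functions exist, then no randomized polynomial time algorithm finds the last label of valid verifiable lines. By Section 4, the same assumptions exclude such an algorithm for regular instances with $n=2$.

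When the functions are available only through evaluations, no assumption is needed.

**Theorem 5.2.** *There is a constant $\gamma>0$ with the following property for all sufficiently large $K$. Let a randomized algorithm obtain $c$ and $J$ exactly at no more than*

$$\exp\big(\gamma(\log K)^{1/3}\big) \tag{5.1}$$

*points of its choice. Then there is a function $c:\mathbb R^2\to\mathbb R^2$ satisfying Condition 2.1 for which its output $x$ satisfies $\|c(x)\|\le3$ with probability at most $1/8$.*

**Proof.** Let $M=4^{d+2}$. Then Lemma 4.3 has $p=O(d^3)$, so we can take $d$ to be at least a fixed positive multiple of $(\log K)^{1/3}$ while keeping $2^p\le K$. We choose $\gamma$ so that (5.1) is less than $N=2^d$. Let $v_0=0$, let $v_1,\ldots,v_N$ be independent and uniformly distributed labels, and define $c$ by (4.10).

We answer each evaluation by the exact procedure of Lemma 4.4, and we probe the final output at time $N$. There are fewer than $N$ calls of next and at most $2dN+1$ tests. By Lemma 4.1(iii), the final probe succeeds if $\|c(x)\|\le3$.

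Consider a second run, with the same random choices, that keeps an index $j$, initially zero. Tests at times $t\le j$ are answered correctly, and tests at times $t>j$ are answered "false". A call of $\operatorname{next}(j,v_j)$ reveals $v_{j+1}$ and increases $j$ by one. No call of next occurs at a time greater than $j$, because next is applied only to confirmed labels.

In this run the labels $v_t$, $t>j$, are independent of the history, so each test is answered wrongly with probability at most $1/M$. Also $j<N$ throughout, so the final probe fails. The two runs agree until a wrong answer is given. Hence the probability of success in the true run is at most $(2dN+1)/M\le1/8$. Since this holds on average over the labels, it holds for some choice of them. □

Expression (5.1) grows faster than every power of $\log K$. Therefore bisection has no counterpart in two variables, even for diffeomorphisms.

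The construction also applies to problem (1.1) with fewer constraints than variables.

**Corollary 5.3.** *Let $c=(c_1,c_2)$ be the function (4.10). The problem*

$$\text{minimize } f(x)=c_2(x)^2\quad\text{subject to}\quad c_1(x)=0,\qquad x\in\mathbb R^2, \tag{5.2}$$

*has $\|\nabla c_1\|\ge1/K$ everywhere. It has exactly one stationary point, which is its global solution and satisfies the second order sufficiency condition. Every pair $(x,\lambda)$ with*

$$|c_1(x)|\le1,\qquad\|\nabla f(x)-\lambda\nabla c_1(x)\|\le1/K \tag{5.3}$$

*has $x\in Q_d(v_N)$, and so reveals the last label of the line.*

**Proof.** The bound on $\nabla c_1$ follows from (2.1). We have $\nabla f-\lambda\nabla c_1=J^{\mathrm T}(-\lambda,2c_2)^{\mathrm T}$. Hence the only stationary point is the zero of $c$, with $\lambda=0$. The Hessian of the Lagrangian there is $2\nabla c_2\nabla c_2^{\mathrm T}$. It is positive on the tangent line of the constraint, because $J$ is nonsingular. Finally, (5.3) implies $|c_2(x)|\le1/2$. Thus $c(x)\in D$, and Lemma 4.1(iii) applies. □

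In particular, the cryptographic and evaluation lower bounds both apply to the task of satisfying (5.3).

## 6. Discussion

Uniform nonsingularity of the Jacobian ensures that Newton continuation has a unique path to follow. Theorem 5.1 shows that, up to polynomial time reductions, it ensures nothing more: any unique line with a measure of progress can be encoded in two such equations. The lower bounds apply to all algorithms, so they cannot be avoided by another penalty function or by trust regions.

The theorem also separates this problem from those solved by descent methods. Gradient descent on a bounded domain corresponds to CLS [5], and unconstrained stationarity corresponds to PLS [9]. Göös et al. [7] show that, relative to an oracle, UEOPL is strictly smaller than $\mathrm{PPAD}\cap\mathrm{PLS}$. In that sense regular equations are the easier problem.

The results have three limitations. First, $K$ is exponentially large in our examples. This is necessary, because damped Newton methods take polynomial time when $K$ is polynomial. We have not proved completeness when the condition numbers of the Jacobians are small and only the Lipschitz constant is large. Secondly, our functions are given by circuits, and the proof does not apply to polynomial constraints of low degree. Thirdly, a wide gap remains between (5.1) and the $O(K^4)$ upper bound. It would be interesting to know whether a positive power of $K$ evaluations is necessary in the plane.

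## References

[1] T. Abbott, D. Kane and P. Valiant, "On algorithms for Nash equilibria", manuscript (2004).

[2] C.H. Bennett, "Time/space trade-offs for reversible computation", *SIAM Journal on Computing* 18 (1989) 766–776.

[3] N. Bitansky, O. Paneth and A. Rosen, "On the cryptographic hardness of finding a Nash equilibrium", in: *Proceedings of the 56th IEEE Symposium on Foundations of Computer Science* (2015) pp. 1480–1498.

[4] Y. Carmon, J.C. Duchi, O. Hinder and A. Sidford, "Lower bounds for finding stationary points I", *Mathematical Programming* 184 (2020) 71–120.

[5] J. Fearnley, P.W. Goldberg, A. Hollender and R. Savani, "The complexity of gradient descent: CLS = PPAD ∩ PLS", *Journal of the ACM* 70 (2023), Article 7.

[6] J. Fearnley, S. Gordon, R. Mehta and R. Savani, "Unique end of potential line", *Journal of Computer and System Sciences* 114 (2020) 1–35.

[7] M. Göös, A. Hollender, S. Jain, G. Maystre, W. Pires, R. Robere and R. Tao, "Separations in proof complexity and TFNP", in: *Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science* (2022).

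[8] M.D. Hirsch, C.H. Papadimitriou and S.A. Vavasis, "Exponential lower bounds for finding Brouwer fixed points", *Journal of Complexity* 5 (1989) 379–416.

[9] A. Hollender and M. Zampetakis, "The computational complexity of finding stationary points in non-convex optimization", in: *Proceedings of the 36th Conference on Learning Theory* (2023).

[10] W.M. Hoza and A.R. Klivans, "Preserving randomness for adaptive algorithms", in: *Proceedings of APPROX/RANDOM* (2018).

[11] P. Hubáček and E. Yogev, "Hardness of continuous local search: query complexity and cryptographic lower bounds", *SIAM Journal on Computing* 49 (2020) 1128–1172.

[12] K.-I. Ko, *Complexity theory of real functions* (Birkhäuser, Boston, 1991).

[13] Yu. Nesterov, "Modified Gauss–Newton scheme with worst case guarantees for global performance", *Optimization Methods and Software* 22 (2007) 469–483.

[14] J.M. Ortega and W.C. Rheinboldt, *Iterative solution of nonlinear equations in several variables* (Academic Press, New York, 1970).

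[15] B. Polyak and A. Tremba, "Solving underdetermined nonlinear equations by Newton-like method", arXiv:1703.07810 (2017).

[16] M.J.D. Powell and Y. Yuan, "A recursive quadratic programming algorithm that uses differentiable exact penalty functions", *Mathematical Programming* 35 (1986) 265–278.

[17] N. Yudin and A. Gasnikov, "Optimal Gauss-Newton methods: lower complexity bounds and matching algorithms for nonlinear systems", arXiv:2612.00355 (2026).
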